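# How Many Neurons Does a Dynamics Preserving Adversarial Winning Ticket Need? Worst-Case Bounds in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversarial winning ticket, in the sense of Shi et al. (2022), is a sub-network chosen at initialization whose outputs follow those of the dense network throughout adversarial training. We ask how small it can be. We consider one-hidden-layer ReLU networks on $\mathbb R^d$, linearized and centered at initialization, with normalized tangent features. Training is gradient flow on the squared loss against an exact adversary. Tickets may rescale their neurons, and biases are not pruned.

To follow the dense outputs for time $T\ge1$ within error $\delta\le1$, $O(dT^3/\delta^4)$ neurons always suffice. Our main result is a matching lower bound, valid when $d$ is large, $\delta$ is small and $T/\delta$ is at most polynomial in $d$. We construct a network and three training points for which, under $\ell_\infty$ attack, every ticket needs $\Omega(dT^3/\delta^4)$ neurons. Natural training never needs more than $\lceil T/\delta^2\rceil$. In the same example, three neurons match the mixed tangent kernel along the entire dense trajectory and still fail to preserve the dynamics.

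## 1 Introduction

Adversarial training (Madry et al., 2018) is the standard defense of neural networks against small input perturbations. It is expensive, so one would like to prune a network before training it. The *Lottery Ticket Hypothesis* (Frankle and Carbin, 2019) suggests that this is possible. One way to certify a pruned network is to show that its outputs evolve as the dense outputs do.

For natural training, Liu and Zenke (2020) pursued this by matching the *Neural Tangent Kernel* (NTK). Shi et al. (2022) observed that adversarial training is driven by the kernel between clean and adversarial examples, which they named the *Mixed Tangent Kernel* (MTK). They select an *Adversarial Winning Ticket* (AWT) by matching the outputs and the MTK at initialization.

Their Theorem 2 bounds the root mean square gap between dense and sparse outputs by $2(\alpha+4C_q\varepsilon)$, over a bounded amount of gradient flow time. Here $\alpha^2$ is the optimal matching loss, $\varepsilon$ is the attack radius and $C_q$ bounds input derivatives. This bound does not vanish with $\alpha$, and it does not say how large a ticket must be to reach a given accuracy.

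We determine that size, in the worst case, for linearized shallow ReLU networks with an exact adversary. Section 3.1 specifies the model. Our contributions are as follows.

- We prove an error bound with no additive term in $\varepsilon$. It implies that $O(dT^3/\delta^4)$ sampled and rescaled neurons preserve the dynamics to accuracy $\delta$ up to time $T$.
- We show that this is optimal in $d$, $T$ and $\delta$ simultaneously, for $\ell_\infty$ attacks with $d$ large, $\delta$ small and $T/\delta$ polynomial in $d$. The lower bound uses a constructed initialization and three training points. It covers every mask on the hidden and output weights and every rescaling of the surviving neurons.
- We derive limits on kernel matching. An exact match of the MTK does not preserve the dynamics. Even a uniform kernel error $\Delta$ can cause an output error of order $\sqrt\Delta$.

Section 2 reviews related works. Section 3 states the results, Section 4 describes the example and Section 5 concludes. The proofs are in the Appendix.

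## 2 Related Works

### 2.1 Adversarial Robust Learning

Gao et al. (2019) prove that adversarial training of wide networks reaches small robust loss. Fu and Wang (2024) derive its infinite-width dynamics, with the constrained attack replaced by a gradient flow. Bubeck and Sellke (2021) show that smooth interpolation of $N$ noisy labels needs about $Nd$ parameters, and Kumar et al. (2024) extend this to masks. These lower bounds concern memorization and grow with $N$. Ours concerns the trajectory and holds at $N=3$.

### 2.2 Sparse Learning

Yang and Wang (2023) show that random pruning with rescaling preserves the NTK of a wide network. Bar and Giryes (2023) analyze pruning of a linearized network as sketching. Ferré et al. (2026) prove lower bounds for neuron pruning without training. To our knowledge, no matching size bounds were known for preserving a min-max training trajectory.

Our upper bound uses sensitivity sampling (Langberg and Schulman, 2010). Lemma 1 is a relative of the lower bounds for cut sparsifiers (Andoni et al., 2016). Its proof adapts the classical mixed-norm estimate for multilinear forms (Bohnenblust and Hille, 1931) and the Kahane–Salem–Zygmund use of random signs. The main new step is to turn an approximation error of this kind into a much larger trajectory error that no ticket can compensate for.

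### 2.3 Neural Tangent Kernel

Wide networks evolve as their linearizations (Jacot et al., 2018; Lee et al., 2019). Cortes et al. (2010) bound the effect of kernel approximation on regularized minimizers. Their bound is linear in the kernel error for ridge regression and has a fractional power for the hinge loss, which anticipates the square root in Theorem 1.

Ahn et al. (2022) separate smooth from nonsmooth convex optimization by their sensitivity to inexact gradients. Wang and Yang (2026) ask how wide a sampled network must be to follow its mean-field limit. Those two works study worst-case or sampling errors. In our lower bound the approximation is chosen as favorably as possible.

## 3 Size of Dynamics Preserving Sub-Networks

### 3.1 Dynamics of Adversarial Training

Let $X=(x_1,\dots,x_N)$ be points in $\mathbb R^d$ with labels $Y=(y_1,\dots,y_N)\in[-1,1]^N$. Let $B_i$ be the closed $\ell_p$ ball of radius $\varepsilon$ around $x_i$. Put $Z=\bigcup_iB_i$ and $\|f\|_Z=\sup_Z|f|$. The robust loss is
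$$\mathcal L(f)=\frac1{2N}\sum_{i=1}^N\sup_{z\in B_i}(f(z)-y_i)^2 .$$

The network is $F(x;\vartheta)=n^{-1/2}\sum_{j=1}^nc_j(w_j\cdot x+b_j)_+$, with an arbitrary initialization $\vartheta_0$. Its tangent feature $\phi(x)=\nabla_\vartheta F(x;\vartheta_0)$ has one block per neuron:
$$\phi_j(x)=n^{-1/2}\,\mathbf 1[w_j\cdot x+b_j>0]\,(w_j\cdot x+b_j,\ c_jx,\ c_j).$$
We work with the centered linearization $f_\theta(x)=\langle\theta,\phi(x)\rangle$, whose kernel is $\Theta(x,x')=\langle\phi(x),\phi(x')\rangle$. If all $c_j=0$, this is exactly the network with its hidden layer frozen. We fix the unit of time by assuming throughout that
$$\sum_j\beta_j^2\le1,\qquad \beta_j=\sup_{z\in Z}\|\phi_j(z)\|. \tag{1}$$
With $L(\theta)=\mathcal L(f_\theta)$, dense training is
$$\dot\theta_t\in-\partial L(\theta_t),\qquad\theta_0=0,\qquad f_t=f_{\theta_t}. \tag{2}$$

When the features are continuous, Danskin's theorem says that $\partial L(\theta)$ consists exactly of the vectors
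$$\frac1N\sum_i\int(f_\theta(z)-y_i)\,\phi(z)\,d\mu_i(z). \tag{3}$$
Here $\mu_i$ is any probability measure on the *worst-case points*, the maximizers of $|f_\theta-y_i|$ on $B_i$. Point masses at adversarial examples $\tilde X_t$ give the MTK equation of Shi et al.,
$$\dot f_t(X)=-\tfrac1N\Theta(X,\tilde X_t)\big(f_t(\tilde X_t)-Y\big).$$

A **ticket** consists of a binary mask $m$ and a learning rate $q_j\ge0$ for each neuron. The mask may delete output weights $c_j$ and individual entries of the $w_j$, but not biases. The **size** of the ticket is the number of surviving output weights. Its features are $\phi^s=m\odot\nabla_\vartheta F(\cdot\,;m\odot\vartheta_0)$, and $L^s$ is the corresponding loss. It is trained against its own adversary:
$$\dot\theta^s_t\in-Q\,\partial L^s(\theta^s_t),\qquad\theta^s_0=0,\qquad f^s_t=\langle\theta^s_t,\phi^s\rangle, \tag{4}$$
where $Q$ multiplies block $j$ by $q_j$. Its kernel is $\Theta^s(x,x')=\langle\phi^s(x),Q\phi^s(x')\rangle$. Using rate $q_j$ is equivalent to multiplying the output of neuron $j$ by $\sqrt{q_j}$. Plain masks are the case $Q=I$.

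The substitution $\theta^s=Q^{1/2}\zeta$ turns (4) into the subgradient flow of a finite convex function of $\zeta$. Such a flow has a unique absolutely continuous solution. Along it the loss has derivative $-\|\dot\zeta\|^2$ almost everywhere and tends to its infimum (Brézis, 1973, Chapter III). In particular, the loss never exceeds $1/2$ in (2) or (4).

We measure error as Shi et al. do.

**Definition.** A ticket is a *$(T,\delta)$-ticket* if $\frac1N\|f_t(X)-f^s_t(X)\|^2\le\delta^2$ for all $t\in[0,T]$.

Our first theorem concerns tickets that delete only whole neurons. For these we may keep the dense features and set $q_j=0$ on the deleted neurons.

**Theorem 1.** *For a ticket that deletes only whole neurons, put*
$$\eta=\sup_{t\le T}\|f_{(Q-I)\theta_t}\|_Z,\qquad \chi=\sup_{z\in Z}\Theta^s(z,z),\qquad\Delta=\sup_{Z\times Z}|\Theta-\Theta^s|.$$
*Then $\eta\le T\Delta$, and*
$$\sup_{t\le T}\|f_t-f^s_t\|_Z\le\eta+2\sqrt{\chi T\eta}.$$

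The quantity $\eta$ is an MTK error accumulated along the dense trajectory. The first argument of the kernel ranges over all of $Z$, because the ticket's adversary can visit points that the dense adversary never uses.

### 3.2 Finding Small Adversarial Winning Tickets

Draw $k$ neurons independently with probabilities $p_j=\beta_j^2/\sum_l\beta_l^2$. Let $q_j$ be the number of times $j$ is drawn, divided by $kp_j$, and delete the neurons that are never drawn. We call this the *sampled ticket*. It uses neither the labels nor any training. Below, $c$ and $C$ denote positive absolute constants.

**Theorem 2.** *Let $T\ge1$ and $0<\delta\le1$. The following hold for every data set, attack norm, radius and network satisfying (1).*

*(a) If $k\ge CdT^3/\delta^4$, then with probability at least $0.9$ the sampled ticket satisfies $\sup_{t\le T}\|f_t-f_t^s\|_Z\le\delta$. In particular, it is then a $(T,\delta)$-ticket.*

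*(b) If $k\ge CdT/\delta^2$, then with probability at least $0.9$ it satisfies $\lim_{t\to\infty}\mathcal L(f^s_t)\le\mathcal L(f_T)+\delta$.*

*(c) If $\varepsilon=0$, there is a $(T,\delta)$-ticket of size at most $\min\{\lceil T/\delta^2\rceil,\ N(N+1)/2\}$.*

Part (a) costs much more than matching the loss in (b) or following natural training in (c). Our main theorem shows that no pruning method avoids this cost in general.

**Theorem 3.** *There are absolute constants $c,C,d_0,\delta_0>0$ with the following property. Let $d\ge d_0$, $T\ge1$, $0<\delta\le\delta_0$ and $\varepsilon>0$, and suppose that $R:=T^3/\delta^4\le e^{\sqrt d}$. Then there exist*

- *three points in $\mathbb R^d$ with labels $\pm1$ and disjoint $\ell_\infty$ balls of radius $\varepsilon$, and*
- *a network satisfying (1), with zero output weights and at most $dR$ neurons,*

*such that every $(T,\delta)$-ticket has size greater than*
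$$c\,d\,R^{\,1-C/\log d}.$$

If $R\le d^{a}$ for a fixed $a$, then $R^{C/\log d}\le e^{Ca}$. In this range the worst-case ticket size is therefore
$$\Theta\!\left(\frac{d\,T^3}{\delta^4}\right),$$
with a lower constant depending only on $a$, and a constant fraction of the neurons in the example must be kept. The ticket may be chosen with full knowledge of the dense trajectory, and it only has to reproduce three scalar curves.

**Corollary 4.** *In the examples of Theorem 3 the following hold.*

*(a) The dense flow is generated by worst-case points $\tilde X_t$ for which some ticket of size three satisfies*
$$\Theta^s(X,X)=\Theta(X,X),\qquad \Theta^s(X,\tilde X_t)=\Theta(X,\tilde X_t)\quad\text{for all }t\le T.$$
*This ticket is not a $(T,\delta)$-ticket.*

*(b) For any list of at most $cdR^{1-C/\log d}$ linear functionals of the kernel, some ticket matches all of them exactly and is not a $(T,\delta)$-ticket.*

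*(c) For $T=1$, all sufficiently small $\delta$ and $d=\lceil\delta^{-4}\rceil$, some ticket that deletes only whole neurons has $\Delta=O(\delta^2)$ and is not a $(1,\delta)$-ticket.*

Both networks start from the zero function, so $\tilde X_0$ is an exact attack on both. With that attack, the ticket in (a) has zero AWT matching loss. It also reproduces natural training on $X$ exactly. Thus in our model the matching loss alone cannot bound the error, and some further term, such as the $\varepsilon$ term of Shi et al., is necessary. Part (c) shows that a dimension-free bound cannot improve on the square root in Theorem 1.

## 4 A Three-Point Example

### 4.1 Neurons That Cancel Only in Large Numbers

We need neurons whose signed average is uniformly small, while every sparse combination with zero coefficient sum takes a noticeably negative value. For $\xi\in\mathbb R^V$ and $E\subseteq V$, write $\xi(E)=\sum_{i\in E}\xi_i$.

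**Lemma 1.** *Let $r\ge6$ and $\lambda,M\ge2$ be integers. Put*
$$A=2^{10}r^236^r,\quad D=A\lambda,\quad P=4MD,\quad\gamma=\frac1{2\cdot6^r\sqrt\lambda},\quad k_0=\frac{\lambda M}{9A^2},$$
*and suppose that $M^{r-5}\ge D$. There are a set $V$ of size $(r-2)M+4$, $r$-element subsets $E_1,\dots,E_P$ of $V$ and signs $\sigma\in\{\pm1\}^P$ such that, with*
$$G_a(\xi)=\sum_{j=1}^Pa_j\,(1-\xi(E_j))_+\qquad(a\in\mathbb R^P,\ \xi\in[0,\infty)^V),$$
*the following hold.*

*(i) $\sum_j\sigma_j=0$ and $\sum_j\sigma_j\mathbf 1_{E_j}=0$.*

*(ii) $|G_\sigma(\xi)|\le\gamma P/4$ for all $\xi\ge0$.*

*(iii) If $a$ has at most $k_0$ nonzero entries and $\sum_ja_j=0$, then $G_a(\xi)\le-\gamma\|a\|_1$ for some $\xi\in\{0,1\}^V$.*

Truncating the coordinates of $\xi$ at $1$ does not change $G_a$. Its ranges over $[0,\infty)^V$ and $[0,1]^V$ therefore coincide.

### 4.2 The Network and the Data

By scaling the inputs we may take $\varepsilon=1/2$. Set
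$$\Lambda=4r+16,\quad K=\frac{\Lambda+r+3}2,\quad\kappa=\frac1{18r},\quad\tau_0=\frac1{2\sqrt T},\quad\tau=\tau_0+\frac\gamma4,\quad h=\frac{400\delta}T .$$
In Appendix B.4 we choose $r,\lambda,M$ and $\delta_0$ so that $|V|+3\le d$ and
$$\gamma\le\tau_0,\qquad h^2\le2\gamma\kappa^2\tau_0,\qquad\delta\le1/800. \tag{5}$$
In particular $\tau\le1$ and $h\le hT\le1/2$.

Write an input as $z=(z_1,z_2,z_3,\xi)$ with $\xi\in\mathbb R^V$. Any remaining coordinates get zero weights. With $\pi_j=(1-\sigma_j)/2$, define the preactivations
$$\psi_0(z)=z_3+h(1-z_1),\qquad\psi_j(z)=z_1+\gamma\pi_j(1-z_1)-\Lambda z_2-\xi(E_j)\quad(1\le j\le P).$$
All output weights are zero. We scale the hidden weights and biases so that the nonzero tangent features are $\frac13(\psi_0)_+$ and $\kappa P^{-1/2}(\psi_j)_+$.

The training points are as follows.

- The point $x_0=(\frac12,\dots,\frac12)$ has label $+1$. Its ball is $B_0=[0,1]^d$.
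- The points $x_\pm$ have labels $\pm1$, with $z_1=1\pm2\tau/\gamma$ and $\xi=0$. Then $\gamma\pi_j(1-z_1)=\mp\tau\pm\tau\sigma_j$, so we can choose $z_2$ to make $\psi_j(x_\pm)=K\pm\tau\sigma_j$ for all $j\ge1$. We choose $z_3<-1$ so negative that $\psi_0<0$ on $B_\pm$.

The three balls are disjoint. For $j\ge1$ and $\|v\|_\infty\le1/2$,
$$|\psi_j(x_\pm+v)-(K-\Lambda v_2)|\le\tau+\tfrac{1+r}2\le\tfrac{r+3}2. \tag{6}$$
Hence $0\le\psi_j\le2K\le9r$ on $B_\pm$, and these neurons are affine there. On $B_0$ we have $\psi_j\le1$ and $0\le\psi_0\le2$. The sum in (1) is thus at most $\frac14+\frac49<1$. Also $\psi_j(x_0)<0$ for $j\ge1$, so only neuron $0$ contributes to the clean output at $x_0$.

Finally, we move the origin. The actual input is $z+W(1,-1,1,-\mathbf 1)$ for a large $W$, and the biases are adjusted so that each $\psi_j$ remains the same function of $z$. This does not affect dense training. It ensures that deleting individual hidden weights cannot help a ticket.

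### 4.3 Why Sparse Networks Fail

The following outline explains the exponents and is not part of the proof. The points $x_\pm$ drive the coefficients of neurons $1,\dots,P$ to a total size $S\approx\sqrt T$. In the dense network these neurons nearly cancel on $B_0$. The best attack there is the corner $z=0$, which lowers the output by about $\gamma S$. At this corner neuron $0$ has activation $h$, so its coefficient grows to $u\approx hT\approx\delta$. The corner remains optimal while $hu\lesssim\gamma S$, that is, while $\delta^2/T\lesssim\gamma\sqrt T$.

A ticket with $k$ neurons cancels only to relative accuracy about $\sqrt{d/k}$. Once this exceeds $\gamma$, its adversary prefers to exploit the cancellation error, at points where neuron $0$ is silent. The ticket then never learns the positive output at $x_0$. Setting $\sqrt{d/k}\approx\gamma\approx\delta^2T^{-3/2}$ gives $k\approx dT^3/\delta^4$.

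## 5 Conclusions

For linearized shallow ReLU networks under exact $\ell_\infty$ attack, the worst-case size of a dynamics preserving ticket is $\Theta(dT^3/\delta^4)$ in the polynomial range of Theorem 3. Pruning changes which attack is best, and a small pruning error can therefore remove a training signal altogether. As a route to a winning ticket, preserving the dynamics is more expensive than necessary, since $O(dT/\delta^2)$ neurons eventually match the robust training loss to within $\delta$.

The lower bound uses a constructed initialization, on which the robust loss cannot be driven to zero. We do not prove it for Gaussian initialization, for training outside the kernel regime, or for approximate attacks such as PGD. When $T/\delta$ is superpolynomial in $d$, a factor $R^{C/\log d}$ separates our two bounds.

# Supplementary Materials

## A Proofs of the Upper Bounds

### A.1 Proof of Theorem 1

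The functional $\sqrt{2\mathcal L}$ is $1$-Lipschitz for $\|\cdot\|_Z$. Taking directional derivatives shows that, whenever $L(\theta)\le1/2$ and $g\in\partial L(\theta)$,
$$|\langle g,v\rangle|\le\sqrt{2L(\theta)}\,\|f_v\|_Z\le\|f_v\|_Z\quad\text{for all }v. \tag{A.1}$$
Write $\dot\theta_t=-g_t$. Applying (A.1) with $v=(Q-I)\phi(z)$ gives $|f_{(Q-I)g_t}(z)|\le\Delta$. Integrating in time gives $\eta\le T\Delta$.

Next write $\theta^s_t=Q^{1/2}\zeta_t$, where $\zeta_0=0$ and $\dot\zeta_t=-Q^{1/2}g^s_t$ with $g_t^s\in\partial L(\theta_t^s)$. For almost every $t\le T$,
$$\frac12\frac d{dt}\|Q^{1/2}\theta_t-\zeta_t\|^2=-\langle g_t-g^s_t,\theta_t-\theta^s_t\rangle-\langle g_t-g^s_t,(Q-I)\theta_t\rangle\le2\eta .$$
Here the first term is nonpositive by convexity, and the second is bounded by (A.1). Hence $\|Q^{1/2}\theta_t-\zeta_t\|\le2\sqrt{T\eta}$. The theorem follows from Cauchy–Schwarz and the identity
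$$f_t(z)-f^s_t(z)=f_{(I-Q)\theta_t}(z)+\langle Q^{1/2}\theta_t-\zeta_t,\ Q^{1/2}\phi(z)\rangle.\qquad\square$$

### A.2 Proof of Theorem 2

We use two standard facts (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Let $\mathcal H$ be a class of functions with envelope $\Phi$. If its subgraphs have VC dimension $O(d)$, then for every probability measure $\mu$ and every $0<s<1$,
$$\mathcal H\text{ has an }L_2(\mu)\text{-net of radius }s\|\Phi\|_{L_2(\mu)}\text{ and size at most }(2/s)^{O(d)}. \tag{A.2}$$
Any class satisfying (A.2) obeys, for independent samples $j_1,\dots,j_k$ from a distribution $p$,
$$\mathbb E\sup_{\varphi\in\mathcal H}\Big|\frac1k\sum_{l=1}^k\varphi(j_l)-\mathbb E_p\varphi\Big|\le C\sqrt{d/k}\,\|\Phi\|_{L_2(p)}. \tag{A.3}$$

Neurons with $\beta_j=0$ can be ignored. Fix a parameter vector $v$ and put $\varphi_z(j)=\langle v_j,\phi_j(z)\rangle/p_j$ for $z\in Z$. The deviation in (A.3) is then $f_{(Q-I)v}(z)$. The envelope $\Phi(j)=\|v_j\|\beta_j/p_j$ has $\|\Phi\|_{L_2(p)}\le\|v\|$ by (1).

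For fixed $j$ and a fixed threshold, whether $\varphi_z(j)$ exceeds the threshold is decided by two strict affine inequalities in $z$. By Sauer's lemma, $J\ge d+1$ such pairs admit at most $(2eJ/(d+1))^{d+1}$ patterns. This is less than $2^J$ for $J=5(d+1)$, so the VC dimension is $O(d)$. Therefore
$$\mathbb E\|f_{(Q-I)v}\|_Z\le C\sqrt{d/k}\,\|v\|.$$
The dense trajectory is deterministic and satisfies $\int_0^T\|\dot\theta_t\|^2dt\le1/2$. It follows that
$$\mathbb E\eta\le\int_0^T\mathbb E\|f_{(Q-I)\dot\theta_t}\|_Z\,dt\le C\sqrt{dT/k}. \tag{A.4}$$
Moreover, $\chi\le\frac1k\sum_l\beta_{j_l}^2/p_{j_l}\le1$ for every sample.

(a) By (A.4) and Markov's inequality, $\eta\le\delta^2/(9T)$ with probability at least $0.9$. Theorem 1 then bounds the error by $\delta^2/(9T)+2\delta/3\le\delta$.

(b) In the same way, $\eta\le\delta/2$ with probability at least $0.9$. The ticket can represent $f_{Q\theta_T}$, so its limiting loss is at most
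$$\mathcal L(f_{Q\theta_T})\le\tfrac12\big(\sqrt{2\mathcal L(f_T)}+\eta\big)^2\le\mathcal L(f_T)+\delta .$$

(c) For $\varepsilon=0$, the difference $e_t=f_t(X)-f^s_t(X)$ satisfies
$$\dot e_t=-\tfrac1N\Theta^s(X,X)\,e_t+f_{(I-Q)\dot\theta_t}(X).$$
The matrix is positive semidefinite, so $\sup_{t\le T}\|e_t\|\le\int_0^T\|f_{(I-Q)\dot\theta_t}(X)\|\,dt$. At each point, $f_{(I-Q)v}$ has mean zero and variance at most $\|v\|^2/k$. Hence $\mathbb E\sup_{t\le T}N^{-1/2}\|e_t\|\le\sqrt{T/(2k)}$, which gives the first bound.

For the second bound, $\Theta(X,X)$ is a sum of one symmetric matrix per neuron. By Carathéodory's theorem for cones, it is a nonnegative combination of at most $N(N+1)/2$ of them. Using these coefficients as rates gives $\Theta^s(X,X)=\Theta(X,X)$, and hence identical outputs on $X$. $\square$

## B Proof of the Lower Bound

### B.1 Proof of Lemma 1

**The sets.** Let $V$ be the disjoint union of parts $V_1,\dots,V_{r-2}$ of size $M$ and parts $V_{r-1},V_r$ of size $2$. Form $MD$ *base sets*, each with one element from each of the first $r-2$ parts. Choose their elements in $V_1$ and $V_2$ independently and uniformly. Give them distinct tuples in $V_3\times\dots\times V_{r-2}$, which is possible because $M^{r-4}\ge MD$.

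View the base sets as the edges of a bipartite multigraph on $V_1\cup V_2$. For $1\le w\le M/(9A^2)$, the probability that some $w$ vertices span at least $\lambda w$ edges is at most
$$\binom{2M}w\binom{MD}{\lambda w}\Big(\frac{w^2}{4M^2}\Big)^{\lambda w}\le\Big[\frac{2eM}w\Big(\frac{eAw}{4M}\Big)^{\lambda}\Big]^w\le\Big[\frac{e^3A^2w}{8M}\Big]^w\le3^{-w}.$$
These probabilities sum to less than $1$. Fix an outcome in which none of these events occurs.

A nonempty family of at most $k_0$ edges that touches exactly $w$ vertices now has at most $\lambda w$ members. We have just shown this for $w\le M/(9A^2)$, and otherwise $k_0<\lambda w$. Some touched vertex therefore has degree at most $2\lambda$ in the family. Assign its edges to it, remove them and repeat. This proves:

> $(\ast)$ In any family of at most $k_0$ base sets, each can be assigned to one of its two elements in $V_1\cup V_2$ so that no element receives more than $2\lambda$.

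Extend each base set in all four ways by an element of $V_{r-1}$ and an element of $V_r$. This gives $P$ distinct sets $E_j$.

**Parts (i) and (ii).** Label the two elements of $V_{r-1}$ by $+1$ and $-1$, and do the same for $V_r$. Give each base set an independent uniform sign. Let $\sigma_j$ be the sign of the base set of $E_j$ times the labels of its two added elements. The sums in (i) vanish over the four extensions of each base set, which proves (i).

Split $G_\sigma$ into four sums according to the two added elements. Each runs over an index set $J$ of size $MD$ and has independent signs. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) removes a $1$-Lipschitz function vanishing at $0$ from a Rademacher supremum at the cost of a factor $2$. Thus
$$\begin{aligned}\mathbb E\sup_{\xi\in[0,1]^V}\Big|\sum_{j\in J}\sigma_j(1-\xi(E_j))_+\Big|&\le2\,\mathbb E\Big|\sum_{j\in J}\sigma_j\Big|+2\sum_{i\in V}\mathbb E\Big|\sum_{j\in J:\,i\in E_j}\sigma_j\Big|\\&\le2\sqrt{MD}+2rM\sqrt D\le4rM\sqrt D.\end{aligned}$$
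The second line uses Cauchy–Schwarz in each part, which has at most $M$ elements with degrees summing to $MD$. Hence $\mathbb E\sup|G_\sigma|\le16rM\sqrt D=\gamma P/4$, and some choice of signs satisfies (ii).

**Part (iii).** For $\omega\in\{\pm1\}^V$ and $i\in V$, put
$$H(\omega)=\sum_ja_j\prod_{i\in E_j}\omega_i,\qquad\nu_i=\Big(\sum_{j:\,i\in E_j}a_j^2\Big)^{1/2}.$$
Write $H=\sum_{i\in V_1}\omega_iH_i$. Each $H_i$ has degree at most $r-1$ and involves no variable from $V_1$. Since the $E_j$ are distinct, $\mathbb EH_i^2=\nu_i^2$ for uniform $\omega$.

Bonami's lemma (O'Donnell, 2014, Section 9.1) gives $\mathbb EH_i^4\le9^{r-1}\nu_i^4$. By Hölder's inequality, $\mathbb E|H_i|\ge3^{1-r}\nu_i$. Choosing the signs on $V_1$ last shows that $\max H\ge3^{1-r}\sum_{i\in V_1}\nu_i$. The same holds for $V_2$.

By $(\ast)$, each $j$ in the support of $a$ can be assigned to an element of $E_j\cap(V_1\cup V_2)$, with at most $8\lambda$ indices per element. Cauchy–Schwarz gives
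$$\|a\|_1\le\sqrt{8\lambda}\sum_{i\in V_1\cup V_2}\nu_i\le2\sqrt{8\lambda}\,3^{r-1}\max H\le2\cdot3^r\sqrt\lambda\,\max H .$$

Fix a maximizer $\omega$ of $H$. Let $s\in\{\pm1\}^r$ be uniform subject to $\prod_ls_l=-1$, and put $\xi_i=(1-s_l\omega_i)/2$ for $i\in V_l$. Every nonempty proper subproduct of the $s_l$ has mean zero, so
$$\mathbb E(1-\xi(E_j))_+=\mathbb E\prod_{i\in E_j}(1-\xi_i)=2^{-r}\Big(1-\prod_{i\in E_j}\omega_i\Big).$$
Since $\sum_ja_j=0$, we obtain $\mathbb EG_a(\xi)=-2^{-r}\max H\le-\gamma\|a\|_1$. $\square$

### B.2 The Dense Trajectory

Write the model as $f=u(\psi_0)_++\sum_{j\ge1}a_j(\psi_j)_+$. By (3), the dense flow is
$$\dot u=\frac{\Gamma_0}{27},\qquad\dot a_j=\frac{\kappa^2}{3P}\Gamma_j,\qquad\Gamma_j=\sum_{i\in\{0,+,-\}}\int(y_i-f)\,(\psi_j)_+\,d\mu_i. \tag{B.1}$$
For $z\in B_0$, let $\ell=(z_1-\Lambda z_2)_+\in[0,z_1]$. ReLU is positively homogeneous, nondecreasing and $1$-Lipschitz. Therefore
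$$f(z)=\ell\,G_a(\xi/\ell)+\sum_{j\ge1}a_je_j(z)+u\psi_0(z),\qquad0\le e_j(z)\le\gamma\pi_j(1-z_1), \tag{B.2}$$
where the first term is read as $0$ when $\ell=0$.

**Lemma 2.** *Under (5), $f_t(x_+)=-f_t(x_-)\in[0,\frac14]$ for all $t\le T$, and $f_T(x_0)>7\delta$.*

*Proof.* Let $(S,u)$ solve the linear system
$$\dot S=\frac{\kappa^2}3\Big(2\tau_0\rho-\frac{\gamma\rho_0}2\Big),\qquad\dot u=\frac{h\rho_0}{27},\qquad\rho=1-\tau_0S,\qquad\rho_0=1+\frac{\gamma S}2-hu,$$
with $S(0)=u(0)=0$. We show that $u$ and $a=S\sigma/P$ solve (B.1) on $[0,T]$. By uniqueness, they are then the dense trajectory.

*Estimates.* In the box $|S|\le\kappa^2/\tau_0$, $|u|\le hT$, condition (5) and $\tau_0^2T=1/4$ give $|\rho-1|,|\rho_0-1|\le\kappa^2<0.01$. In this box, therefore,
$$\kappa^2\tau_0/3\le\dot S\le\kappa^2\tau_0,\qquad h/28\le\dot u\le h/24.$$
At these speeds the solution cannot leave the box by time $T$. Using (5) again,
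$$0\le hu\le h^2t/24\le\gamma\kappa^2\tau_0t/12\le\gamma S/4. \tag{B.3}$$

*Worst-case point in $B_0$.* Exactly half of the $\sigma_j$ are negative. By (B.2), Lemma 1(ii) and (B.3), every $z\in B_0$ satisfies
$$f(z)\ge-z_1\frac{\gamma S}4+(1-z_1)\Big(hu-\frac{\gamma S}2\Big)\ge hu-\frac{\gamma S}2=f(0).$$
Also $f(z)\le\gamma S/4+2u\le1$. So $z=0$ is a worst-case point. Its residual is $1-f(0)=\rho_0$, and there $\psi_0=h$ and $\psi_j=\gamma\pi_j$.

*Worst-case points in $B_\pm$.* By Lemma 1(i),
$$f(x_\pm+v)=\pm\tau S+\gamma Sv_1/2\qquad(\|v\|_\infty\le1/2),$$
and $0\le\tau S\le\frac54\kappa^2\le\frac14$. For any $v^*=(-\frac12,v_2^*,0,0)$ with $|v_2^*|\le\frac12$, the points $x_+ +v^*$ and $x_- -v^*$ are thus worst-case points. Their residuals $y_\pm-f$ are $\pm\rho$.

With point masses at these three points, $\Gamma_0=h\rho_0$, and for $j\ge1$,
$$\Gamma_j=\rho\Big(2\tau_0\sigma_j-1+\frac\gamma2-2\Lambda v_2^*\Big)+\frac{\gamma\rho_0}2(1-\sigma_j).$$
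Choose $2\Lambda v_2^*=\frac{\gamma\rho_0}{2\rho}-1+\frac\gamma2$. The right side lies in $[-1,1]$, so this choice is admissible. It gives $\Gamma_j=\sigma_j(2\tau_0\rho-\gamma\rho_0/2)$, which verifies (B.1).

Finally, $f_t(x_\pm)=\pm\tau S$ and $f_T(x_0)=u(T)(1+h)/2\ge hT/56>7\delta$. $\square$

### B.3 Every Small Ticket Fails

**Lemma 3.** *Under (5), if $W$ is large enough, there is no $(T,\delta)$-ticket of size at most $k_0$.*

*Proof.* **Step 1: masks on hidden weights.** In this step, $O(1)$ denotes a quantity bounded on $Z$ independently of $W$. For $j\ge1$, each nonzero weight of $\psi_j$ times its actual input coordinate is at least $W/2-O(1)$. Deleting any nonempty set of these weights therefore makes the neuron vanish on $Z$.

Deleting the weight of $\psi_0$ on the third coordinate, with or without its other nonzero weight, lowers it by at least $(1-h)W-O(1)$. This also makes it vanish. Deleting only its weight on the first coordinate gives $\psi_0'=z_3+h+hW$. For large $W$, this function is positive on $Z$ and
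$$\psi_0'(x_0)\le\psi_0'(x_+)+\psi_0'(x_-). \tag{B.4}$$
There are finitely many masks, so one $W$ works for all of them.

A ticket of size at most $k_0$ thus has the form
$$f^s=u(\hat\psi_0)_++\sum_{j\ge1}a_j(\psi_j)_+,\qquad\hat\psi_0\in\{0,\psi_0,\psi_0'\},$$
where $a$ has at most $k_0$ nonzero entries. For almost every $t$, the derivatives $\dot u$ and $\dot a_j$ are nonnegative multiples of $\Gamma_0$ and $\Gamma_j$. These are defined as in (B.1), using $f^s$, $\hat\psi_0$ and the ticket's own worst-case points.

Suppose that this is a $(T,\delta)$-ticket. Its error at each clean point is then at most $\sqrt3\,\delta<2\delta$. By Lemma 2, $|f_t^s(x_\pm)|\le1/2$. Since the loss is at most $1/2$, every residual on the three balls has absolute value at most $\sqrt3<2$.

**Step 2: the sum $\Sigma=\sum_{j\ge1}a_j$ stays zero.** On $B_+$ the residual $1-f^s$ is affine and is at least $1/2$ at the center. The worst-case points in $B_+$ are therefore exactly the minimizers of $f^s$, and their residual lies in $[\frac12,2]$. Similarly, those in $B_-$ are the maximizers of $f^s$, with residual in $[-2,-\frac12]$. On both balls the slope of $f^s$ in $z_2$ is $-\Lambda\Sigma$.

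Suppose that $\Sigma>0$. Every worst-case perturbation then has $v_2=\frac12$ on $B_+$ and $v_2=-\frac12$ on $B_-$. By (6), $\psi_j\le r+3$ at the former points and $\psi_j\ge\Lambda$ at the latter. The ball $B_0$ contributes at most $2$ in absolute value to $\Gamma_j$. So for every $j\ge1$,
$$\Gamma_j\le2(r+3)-\Lambda/2+2=0.$$
If $\Sigma<0$, the two values of $v_2$ are exchanged, and $\Gamma_j\ge\Lambda/2-2(r+3)-2=0$. Hence $\Sigma\dot\Sigma\le0$ almost everywhere. Since $\Sigma(0)=0$, we have $\Sigma=0$ on $[0,T]$, whatever the learning rates.

**Step 3: the output at $x_0$.** We show that $f_T^s(x_0)\le4\delta$ in each of the three cases.

If $\hat\psi_0=0$, then $f^s_T(x_0)=0$.

If $\hat\psi_0=\psi_0'$, then Step 2 and Lemma 2 give
$$u\big(\psi_0'(x_+)+\psi_0'(x_-)\big)=f^s_T(x_+)+f^s_T(x_-)\le4\delta.$$
Thus $f^s_T(x_0)=u\psi_0'(x_0)\le4\delta$, by (B.4) when $u\ge0$ and trivially when $u<0$.

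Finally let $\hat\psi_0=\psi_0$. At any time $t\le T$, put $\mathcal N=-\min_{[0,1]^V}G_a$. Step 2 and Lemma 1(iii) give $\mathcal N\ge\gamma\|a\|_1$. By (B.2), for $z\in B_0$,
$$f^s(z)\ge-z_1\mathcal N-(1-z_1)\gamma\|a\|_1+u\psi_0(z)\ge-\mathcal N+u\psi_0(z).$$
The value $-\mathcal N$ is attained at $(1,0,0,\xi^*)$, where $\xi^*$ minimizes $G_a$. So when $u>0$, every minimizer of $f^s$ on $B_0$ has $\psi_0=0$.

A worst-case point with positive residual is a minimizer, so it contributes nothing to $\Gamma_0$. Any other worst-case point in $B_0$ contributes a nonpositive amount. Neuron $0$ vanishes on $B_\pm$. Thus $\dot u\le0$ at almost every time at which $u>0$. Since $u(0)=0$, it follows that $u\le0$ throughout, and $f^s_T(x_0)\le0$.

In all cases Lemma 2 gives $f_T(x_0)-f_T^s(x_0)>3\delta$. This contradicts the error bound $2\delta$. $\square$

### B.4 Proof of Theorem 3

Choose
$$r=5+\Big\lceil\frac{2\log R}{\log d}\Big\rceil,\qquad M=\Big\lfloor\frac dr\Big\rfloor,\qquad\lambda=\Big\lfloor\frac R{4\cdot36^r(7200r)^4}\Big\rfloor .$$
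For every constant $C_1\ge1$,
$$C_1^r\le C_1^6\,R^{2\log C_1/\log d}. \tag{B.5}$$
Take $d_0$ large and then $\delta_0\le1/800$ small, so that $R\ge\delta_0^{-4}$ is large. By (B.5), $\lambda\ge2$. Consequently
$$(7200r)^2R^{-1/2}\le\gamma\le2(7200r)^2R^{-1/2}. \tag{B.6}$$

We first check (5). The lower bound in (B.6) gives $2\gamma\kappa^2\tau_0\ge400^2\delta^2/T^2=h^2$. The upper bound and $T\le R^{1/3}$ give $\gamma/\tau_0\le4(7200r)^2R^{-1/3}$. This is at most $1$ for large $R$, because $r\le6+2\log R$.

We next check the dimensions. Since $\log R\le\sqrt d$, we have $r\le\sqrt d/2$ and $M\ge\sqrt d$ for large $d$. By (B.6),
$$D=(16r/\gamma)^2\le R\le M^{r-5},$$
so Lemma 1 applies. The construction uses $(r-2)M+7\le d$ coordinates and $4MD+1\le dR$ neurons.

By Lemma 3, every $(T,\delta)$-ticket has size greater than $k_0=\lambda M/(9A^2)$. For an absolute constant $C_1$ we have $k_0\ge dR/C_1^r$. By (B.5), this is at least $cdR^{1-C/\log d}$. $\square$

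### B.5 Proof of Corollary 4

(a) Let $\tilde X_t$ be the worst-case points from the proof of Lemma 2. At these points and at $X$, the value of $\psi_j$ for $j\ge1$ depends on $j$ only through $\sigma_j$. Keep neuron $0$ with rate $1$, and one neuron of each sign with rate $P/2$. The two kernels then agree on all pairs of these points. For $d_0$ large we have $k_0\ge3$, so Lemma 3 applies.

(b) The vector of values of the functionals is a sum of one vector per neuron. By Carathéodory's theorem for cones, it is a nonnegative combination of at most as many of these vectors as there are functionals. Use the coefficients as rates and apply Theorem 3.

(c) Here $R\le d$, so $k=\lfloor k_0\rfloor=\Omega(d/\delta^4)$. Each block $\phi_j$ has a single nonzero coordinate, which we treat as a scalar. The functions $j\mapsto\phi_j(z)/\beta_j$ take values in $[0,1]$ and satisfy (A.2) with envelope $1$, by the argument in Appendix A.2. So do their pairwise products, since products of members of an $s/2$-net form an $s$-net.

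The function $j\mapsto\phi_j(z)\phi_j(z')/p_j$ is such a product times $\sum_l\beta_l^2\le1$. By (A.3), the sampled ticket satisfies $\mathbb E\Delta\le C\sqrt{d/k}=O(\delta^2)$. Some sample therefore has $\Delta=O(\delta^2)$. Its size is at most $k_0$, so by Lemma 3 it is not a $(1,\delta)$-ticket. $\square$
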